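\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}

\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{problem}[teo]{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\st}[2]{\langle #1,#2\rangle}

\title{Antichains and Object Construction Power\\ in Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the model of Marengo and Settepanella a society votes on bundles of features, and an authority influences the result by choosing the bundles.
Amendola and Settepanella introduced the u-local optima, i.e.\ the outcomes that the authority can obtain from every status quo.
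We ask how many of them a strict social rule can have.
For $n$ features with unrestricted numbers of values, the maximum is exactly the size $W_n$ of the largest antichain of simplicial complexes on $n$ vertices.
If each feature takes at least $W_n$ values, it is attained by the majority rule of three agents, with optima that are global for all agendas.
When each feature takes $m$ values, we find the asymptotic value of the logarithm of the maximum as $n\to\infty$, uniformly in $m$.
We also prove that the known bound $m^{n-1}$ for local optima is attained by u-local optima if $n>3m$, and is not if $m>3n$.
\end{abstract}

\begin{center}
{\small\noindent{\bf Keywords}:\\
Social rule, object, u-local optimum, tournament,\\
simplicial complex, antichain, self-stabilization.}
\end{center}

\section*{Introduction}

It has been known since Condorcet that three agents with transitive preferences can have a cyclic majority relation.
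When this happens, the result of a sequence of votes depends on the procedure, and whoever designs the procedure has some control over the result.
McKelvey~\cite{McKelvey} showed how extensive this control can be for an authority that sets the agenda in a spatial model.

Marengo and Settepanella~\cite{MS} studied a different instrument.
In their model a social outcome is a list of values of $n$ \emph{features}.
The authority groups the features into possibly overlapping bundles, called \emph{objects}, and the society votes on one object at a time while the other features stay fixed.
The ability to choose the objects is the \emph{object construction power}.
It gives rise to three kinds of optima.
A \emph{local optimum} is stable for some choice of objects.
A \emph{u-local optimum}, a notion due to Amendola and Settepanella~\cite{AS}, can be reached from every status quo through objects that leave it stable; the objects and their order may depend on the status quo.
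A \emph{global optimum} is reached, for one fixed choice of objects, from every status quo and under every agenda.

Amendola and Settepanella proved that, if the features take $m_1\geqslant\dots\geqslant m_n$ values, the largest possible number of local optima is $m_2\cdots m_n$~\cite[Theorem~4.1]{AS}.
They also gave an algorithm that recognizes u-local optima, and counted them in random tournaments.
Further numerical and probabilistic results were obtained by Amendola, Marengo, Pirino, Settepanella and Takemura~\cite{AMPST}.
For binary features, local optima appear as hypercube Condorcet winners in the work of Conitzer, Lang and Xia~\cite{CLX}.
Reachability by changes of one coordinate has been studied in random games by Johnston, Savery, Scott and Tarbush~\cite{JSST}.
There, no equilibrium can be reached from another one, whereas each u-local optimum must be reachable from all the others.

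The number of local optima measures the power of an authority that also chooses the status quo.
If it chooses only the objects and their order, the natural measure is the number of u-local optima.
\emph{How large can this number be?}
We have not found the question in the literature, nor any bound better than $m_2\cdots m_n$.

\bigskip

In this paper we answer it for strict social rules with $n\geqslant2$ features.
Let $W_n$ be the largest number of simplicial complexes with vertex set $\{1,\dots,n\}$ none of which contains another.
Thus $W_2=1$, $W_3=3$ and $\log_2W_n\sim\binom n{\lfloor n/2\rfloor}$.
We prove that there are never more than $W_n$ u-local optima, however many values the features take.
On the other hand, if every feature takes at least $W_n$ values, the majority rule of three agents can have $W_n$ global optima.
In this range, therefore, the maximum does not decrease if the authority loses both the control of the agenda and the knowledge of the status quo.

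In Sections~\ref{sec:prelim} and~\ref{sec:model} we recall the combinatorial tools and the model.
In Section~\ref{sec:complexes} we attach a simplicial complex to each local optimum.
The upper bound $W_n$ comes from reading a necessary condition of~\cite{MS} in terms of these complexes.

In Section~\ref{sec:clocks} we prove the converse, which is the main point: given enough values, every antichain of complexes comes from the global optima of a social rule (Theorem~\ref{teo:main}).
We arrange for the votes to drive a counter, which runs through the candidate optima until it meets one that all the chosen objects leave stable.
The counter is modelled on the self-stabilizing systems of Dijkstra~\cite{Dijkstra} and on asynchronous unison~\cite{CFG}; see Apt and Shoja~\cite{AptShoja} for a game-theoretic view of self-stabilization.
Discarding candidates one by one is Gold's identification by enumeration~\cite{Gold}.
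The additional difficulties here are that a vote can use only the features outside the object being decided, and that the votes on all objects must come from a single majority relation.

In Sections~\ref{sec:asymptotic} and~\ref{sec:few} every feature takes $m$ values.
In the former we determine the logarithm of the maximum up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $m\geqslant2$ (Theorem~\ref{teo:asymptotic}).
The answer is again the same for u-local and for global optima.
In the latter we show that there can be $m^{n-1}$ u-local optima if $n>3m$, but not if $m>3n$ (Theorem~\ref{teo:few}).
The last section contains an example with three features.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $I^c=[n]\setminus I$.
All logarithms are to base $2$.

\paragraph{Complexes and antichains}
By a \emph{complex} we mean a family of subsets of $[n]$, called \emph{simplices}, that contains all singletons and is closed under taking subsets.
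An \emph{antichain} is a set of complexes none of which is contained in another.
We denote by $W_n$ the largest size of an antichain.
For $n=2$ there are two nested complexes, so $W_2=1$.
For $n=3$ the complexes are the eight graphs on three vertices and the full triangle, so $W_3=3$.

Let $2\leqslant k\leqslant n$ and $B=\binom nk$.
Consider the complexes made up of all sets with fewer than $k$ elements and exactly $\lfloor B/2\rfloor$ sets with $k$ elements.
They form an antichain of size
\begin{equation}\label{eq:middle}
\binom B{\lfloor B/2\rfloor}\geqslant\frac{2^B}{B+1}.
\end{equation}
Kleitman~\cite{Kleitman} proved that the logarithm of the number of all families of subsets of $[n]$ closed under taking subsets is $(1+o(1))\binom n{\lfloor n/2\rfloor}$.
Together with~\eqref{eq:middle}, this gives
\begin{equation}\label{eq:W}
\log W_n=(1+o(1))\binom n{\lfloor n/2\rfloor}.
\end{equation}

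\paragraph{Binomial estimates}
Let $H(t)=-t\log t-(1-t)\log(1-t)$ be the binary entropy function.
It is concave and increasing on $[0,\frac12]$, and $H(\frac12)-H(\frac12-\delta)\geqslant2\delta^2$ for $0\leqslant\delta\leqslant\frac12$.
We will use the standard inequalities
\begin{equation}\label{eq:binomial}
\sum_{j\leqslant\alpha n}\binom nj\leqslant2^{nH(\alpha)},\qquad
\binom nk\geqslant\frac{2^{nH(k/n)}}{n+1},\qquad
\sum_{j\leqslant r}\binom\ell j\leqslant\Big(\frac{e\ell}r\Big)^r,
\end{equation}
where $\alpha$ and $r$ are real numbers with $0\leqslant\alpha\leqslant\frac12$ and $0<r\leqslant\ell$.

\paragraph{The local lemma}
We need the Lov\'asz local lemma in the following form~\cite[Corollary~5.1.2]{AlonSpencer}.
Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all the other events but at most $d$.
If $ep(d+1)\leqslant1$, then with positive probability none of the events occurs.

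\section{The model}
\label{sec:model}

We follow~\cite{MS,AS}, but we describe objects by their features instead of by the corresponding hyperplanes.

\paragraph{Social outcomes and social rules}
There are $n\geqslant2$ features, and the $i$-th takes $m_i\geqslant2$ values.
The set of \emph{social outcomes} is
$$
X=\prod_{i=1}^n\{0,\dots,m_i-1\}.
$$
A \emph{social rule} $\succ$ is a tournament on $X$: for $x\neq y$, exactly one of $x\succ y$ and $y\succ x$ holds.
In the first case $x$ \emph{dominates} $y$.
The social rule is the \emph{majority rule of three agents} if there are three total orders on $X$ such that $x\succ y$ exactly when at least two of them rank $x$ above $y$.

\paragraph{Objects and votes}
An \emph{object} is a non-empty subset $I$ of $[n]$.
An \emph{objects scheme} is a set of objects whose union is $[n]$.
The \emph{$I$-slice} through $x$ is
$$
X_I(x)=\{y\in X\mid y_i=x_i\text{ for all }i\notin I\}.
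$$
The \emph{winner} of a subset of $X$, if there is one, is the element that dominates all the others.

A vote on $I$ replaces the status quo $x$ by an outcome $x\cdot I\in X_I(x)$.
In~\cite{AS} this is the \emph{best neighbor} of $x$, i.e.\ the winner of $\{y\in X_I(x)\mid y\succ x\}$.
If there is no best neighbor, we put $x\cdot I=x$.
We will use only the following consequence of this definition:
\begin{equation}\label{eq:V}
\text{if $X_I(x)$ has a winner, then $x\cdot I$ is that winner.}\tag{V}
\end{equation}

\begin{rem}
All our results hold for every way of voting that satisfies~\eqref{eq:V}.
This includes the one in which the status quo can be replaced only by the winner of the whole slice, which is the condition tested by the algorithm of~\cite[Section~5]{AS}.
\end{rem}

\paragraph{Paths and agendas}
A \emph{domination path} through an objects scheme $A$ is a sequence of outcomes in which each term after the first differs from its predecessor and is obtained from it by a vote on an object of $A$.
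An \emph{agenda} of $A$ is a finite list of objects of $A$ in which each of them occurs at least once.
Starting from a status quo, the society votes on the objects of the agenda in order, and repeats the list indefinitely.

\paragraph{Optima}
An outcome $z$ is a \emph{local optimum for $A$} if it is the winner of $X_I(z)$ for every $I\in A$.
It is a \emph{u-local optimum} if, for every $x\in X$, there is a domination path from $x$ to $z$ through some objects scheme for which $z$ is a local optimum.
It is a \emph{global optimum for $A$} if it is a local optimum for $A$ and is reached from every status quo under every agenda of $A$.
When no objects scheme is named, we mean ``for some objects scheme''.
Global optima are u-local, and u-local optima are local.

\begin{defi}
Let $U(X)$ be the largest number of u-local optima of a social rule on $X$.
Let $G(X)$ be the largest number of global optima of a majority rule of three agents on $X$.
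If all the $m_i$ equal $m$, we write $U_{n,m}$ and $G_{n,m}$.
\end{defi}

If the three agents are unanimous, their favorite outcome is a global optimum for $\{[n]\}$.
Hence $1\leqslant G(X)\leqslant U(X)$.

\section{Stability complexes}
\label{sec:complexes}

Throughout this section a social rule is fixed.

\begin{defi}
For $z\in X$, put
$$
K(z)=\{I\subseteq[n]\mid z\text{ is the winner of }X_I(z)\}.
$$
\end{defi}

This family is closed under taking subsets, and $z$ is a local optimum for $A$ if and only if $A\subseteq K(z)$.
So $z$ is a local optimum if and only if $K(z)$ is a complex.
In this case we call $K(z)$ the \emph{stability complex} of $z$.

The next proposition is a reformulation of a necessary condition of Marengo and Settepanella~\cite{MS}, which is recalled in~\cite[Section~2]{AS} in terms of separating hyperplanes.

\begin{prop}\label{prop:incomparable}
If $z$ is a u-local optimum and $x\neq z$, then $K(z)\nsubseteq K(x)$.
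\end{prop}

\begin{proof}
The first step of a domination path from $x$ to $z$, as in the definition of u-local optimum, uses an object $I\in K(z)$ with $x\cdot I\neq x$.
By~\eqref{eq:V} we have $I\notin K(x)$.
\end{proof}

\begin{cor}\label{cor:upper}
The stability complexes of the u-local optima are distinct and form an antichain.
In particular, $U(X)\leqslant W_n$.
\end{cor}

\begin{rem}
This accounts for a pattern in the simulations of~\cite[Section~6]{AS}.
With two features they never produce two u-local optima.
With three binary features they produce up to four local optima, but only up to three u-local ones.
\end{rem}

There is a second constraint, which matters when the features take few values.

\begin{lem}\label{lem:packing}
For each object $I$, at most $\prod_{i\notin I}m_i$ outcomes $z$ satisfy $I\in K(z)$.
\end{lem}

\begin{proof}
This is the number of $I$-slices, and each has at most one winner.
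\end{proof}

For $I=\{1\}$ we recover the bound of~\cite{AS} on the number of local optima.

\section{Clocks and global optima}
\label{sec:clocks}

In this section we construct social rules with prescribed stability complexes.
The optima will be taken from a cyclic sequence of outcomes in which the position can still be read when some features are hidden.

\begin{defi}
Let $1\leqslant k\leqslant n-1$ and $N\geqslant3$.
A \emph{$k$-clock of length $N$} is a family $(c^a)_{a\in\Z_N}$ of outcomes with the following properties.
\begin{itemize}
\item[(C1)] For all $a$ and $i$, the values $c^a_i$, $c^{a+1}_i$ and $c^{a+2}_i$ are distinct.
\item[(C2)] If $b-a\notin\{-1,0,1\}$, then $\{c^a_i,c^{a+1}_i\}\cap\{c^b_i,c^{b+1}_i\}=\emptyset$ for at least $k+1$ features $i$.
\end{itemize}
\end{defi}

For instance, if $3\leqslant N\leqslant\min_im_i$, the outcomes $c^a=(a,\dots,a)$ with $0\leqslant a<N$ form an $(n-1)$-clock.
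We call it the \emph{diagonal clock}.

\begin{prop}\label{prop:clock}
Suppose that $X$ contains a $k$-clock of length $N$.
Let $\calK$ be an antichain of at most $N$ complexes, all of whose simplices have at most $k$ elements.
Then there are a majority rule of three agents and distinct outcomes $z_K$, for $K\in\calK$, such that the following hold.
\begin{enumerate}[(i)]
\item Every $I$-slice with $|I|\leqslant k$ has a winner, while $X$ has no winner.
\item The local optima are exactly the outcomes $z_K$. For $|I|\leqslant k$, we have $I\in K(z_K)$ if and only if $I\in K$.
\item If an objects scheme $A$ is contained in $K\in\calK$ and in no other member of $\calK$, then $z_K$ is a global optimum for $A$. This applies, in particular, to the set of maximal simplices of $K$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose families $K_a$, for $a\in\Z_N$, so that each member of $\calK$ occurs once and the remaining $K_a$ are empty.
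If $K=K_a$, put $z_K=c^a$.
We will first prescribe the results of the votes, and then find three agents who produce them.

\smallskip\noindent\textsc{Step 1: reading the clock.}
Let $T\subseteq[n]$.
We say that $x$ \emph{shows time $a$ on $T$} if $x_i\in\{c^a_i,c^{a+1}_i\}$ for all $i\in T$, and $x_i=c^a_i$ for at least one $i\in T$.

If $|T|\geqslant n-k$, then $x$ shows at most one time on $T$.
Indeed, suppose it shows two times $a\neq b$.
Since $T$ meets every set of $k+1$ features, (C2) forces $b-a=\pm1$, say $b=a+1$.
For some $i\in T$ we then have $c^a_i=x_i\in\{c^{a+1}_i,c^{a+2}_i\}$, contrary to (C1).

Call an outcome \emph{timed} if it shows a time on $[n]$, and \emph{untimed} otherwise.
For $S\subsetneq[n]$, let $\st aS$ be the outcome that agrees with $c^{a+1}$ on $S$ and with $c^a$ on $S^c$.
These are exactly the timed outcomes, and each of them determines its pair $(a,S)$.
Note that $\st a\emptyset=c^a$.
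Call $\st aS$ \emph{regular} if $S=\emptyset$ or $S\notin K_a$, and \emph{irregular} otherwise.

\smallskip\noindent\textsc{Step 2: the prescribed votes.}
Let $I$ be an object with $|I|\leqslant k$.
Define $f_I(x)$ to agree with $x$ on $I^c$, and on $I$ to agree with
\begin{itemize}
\item $c^a$, if $x$ agrees with $c^a$ on $I^c$ and $I\in K_a$;
\item $c^{a+1}$, if $x$ shows time $a$ on $I^c$ and the previous case does not apply;
\item $c^0$, if $x$ shows no time on $I^c$.
\end{itemize}
By Step~1 the map $f_I$ is well defined.
It is constant on each $I$-slice.

If $S\cup I\neq[n]$, then $\st aS$ shows time $a$ on $I^c$.
Otherwise it agrees with $c^{a+1}$ on $I^c$.
Therefore
\begin{equation}\label{eq:moves}
f_I(\st aS)=
\begin{cases}
\st a\emptyset&\text{if $S\subseteq I$ and $I\in K_a$,}\\
\st a{S\cup I}&\text{if $S\cup I\neq[n]$ and the first case fails,}\\
\st{a+1}\emptyset&\text{if $S\cup I=[n]$ and $I\in K_{a+1}$,}\\
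\st{a+1}I&\text{if $S\cup I=[n]$ and $I\notin K_{a+1}$.}
\end{cases}
\end{equation}

Suppose that $y=f_I(x)$ differs from $x$.
We claim the following.
\begin{enumerate}[(a)]
\item If $x$ is untimed, then $y$ is timed, or $y$ agrees with $c^0$ in more features than $x$ does.
\item If $x=\st aS$ is irregular, then $y$ is regular, or $y=\st a{S'}$ with $S'\supsetneq S$.
\item If $x=\st aS$ is regular, then $y$ is regular. Moreover, either $y=\st a{S'}$ with $S'\supsetneq S$, or $y$ has time $a+1$.
\end{enumerate}
For (a), note that if $x$ shows time $a$ on $I^c$, then $f_I(x)$ shows time $a$ on $[n]$, while if $x$ shows no time on $I^c$, then $f_I$ writes $c^0$ on $I$.
Statement (b) holds because the first, third and fourth cases of~\eqref{eq:moves} give regular outcomes.
In (c), the first case cannot occur: it would give $S\in K_a$, hence $S=\emptyset$ and $y=x$.
It remains to see that $S\cup I\notin K_a$ in the second case.
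If $S\neq\emptyset$, this follows from $S\notin K_a$.
If $S=\emptyset$, it follows from the failure of the first case.

\smallskip\noindent\textsc{Step 3: the agents.}
Represent the times by $0,\dots,N-1$.
We divide $X$ into four blocks and order each of them from worst to best, breaking ties in a fixed way.

The block $Z$ begins with the untimed outcomes, by increasing number of agreements with $c^0$.
It continues with the irregular outcomes $\st aS$, by increasing $|S|$.
The blocks $Y_0$, $Y_1$ and $Y_2$ consist of the regular outcomes $\st aS$ with $a=0$, $a=1$ and $a\geqslant2$, respectively.
They are ordered by increasing $a$ and then by increasing $|S|$.
The rankings of the three agents, from worst to best, are
\begin{equation}\label{eq:agents}
Z,Y_0,Y_1,Y_2;\qquad Z,Y_1,Y_2,Y_0;\qquad Z,Y_2,Y_0,Y_1.
\end{equation}
Their majority rule $\succ$ agrees with the given order inside each block.
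Every regular outcome dominates all of $Z$, and between the other blocks we have $Y_0\prec Y_1\prec Y_2\prec Y_0$.
These three blocks are non-empty, so $X$ has no winner.

By (a), (b) and (c), we have $f_I(x)\succ x$ whenever $f_I(x)\neq x$.
Since $f_I$ is constant on $X_I(x)$, the outcome $f_I(x)$ dominates every other element of this slice.
This proves (i), and~\eqref{eq:V} gives $x\cdot I=f_I(x)$.

\smallskip\noindent\textsc{Step 4: the local optima.}
Let $A$ be an objects scheme whose objects have at most $k$ elements, and suppose that $f_I(x)=x$ for all $I\in A$.
If $x$ were untimed, it could show no time on $I^c$ for any $I\in A$, so it would agree with $c^0$ on every $I\in A$.
This would give $x=c^0$, which is timed.
Hence $x=\st aS$ for some $a$ and $S$.
If $S\neq\emptyset$, then~\eqref{eq:moves} gives $I\subseteq S$ for all $I\in A$, which is impossible because $S\neq[n]$.
Thus $x=c^a$.
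Again by~\eqref{eq:moves}, we have $f_I(c^a)=c^a$ if and only if $I\in K_a$.

So the local optima for $A$ are exactly the $c^a$ with $A\subseteq K_a$.
Every local optimum is a local optimum for the scheme of singletons, and (ii) follows.

\smallskip\noindent\textsc{Step 5: convergence.}
Suppose that $A\subseteq K_b$, and that $A\nsubseteq K_a$ for $a\neq b$.
By Step~4, the only local optimum for $A$ is $c^b$.

Suppose there were an infinite domination path through $A$.
By (a) and (b) it would reach a regular outcome.
By (c) it would then stay among the regular outcomes, and its time would advance by one at least once in every $n$ steps.
So at some step the time would pass from $b-1$ to $b$.
As $A\subseteq K_b$, this step falls under the third case of~\eqref{eq:moves} and ends at $c^b$.
The path cannot be continued from there, a contradiction.

Hence, under any agenda of $A$ and from any starting point, the status quo changes only finitely many times.
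Its final value is fixed by $f_I$ for all $I\in A$, so it is $c^b$.
Finally, the maximal simplices of $K$ cover $[n]$, and they do not all belong to another member of the antichain $\calK$.
This proves (iii).
\end{proof}

\begin{teo}\label{teo:main}
Let $\calK$ be a set of complexes on $[n]$, and suppose that $m_i\geqslant\max\{3,|\calK|\}$ for all $i$.
The following are equivalent.
\begin{enumerate}[(i)]
\item $\calK$ is an antichain.
\item $\calK$ is the set of stability complexes of the u-local optima of a social rule on $X$.
\item $\calK$ is the set of stability complexes of the u-local optima of a majority rule of three agents on $X$, and all these optima are global.
\end{enumerate}
Moreover, $U(X)\leqslant W_n$ for every $X$ with $n$ features, and
$$
G(X)=U(X)=W_n\qquad\text{whenever $m_i\geqslant W_n$ for all $i$.}
$$
\end{teo}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Corollary~\ref{cor:upper}.
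Let $\calK$ be an antichain.
If it contains the complex of all subsets of $[n]$, it has no other member, and we take three unanimous agents.
Their favorite outcome is a global optimum with this stability complex, and it is the only u-local optimum by Proposition~\ref{prop:incomparable}.
Otherwise we apply Proposition~\ref{prop:clock} to the diagonal clock of length $\max\{3,|\calK|\}$, with $k=n-1$.
Since $X$ has no winner, $[n]\notin K(z_K)$, and hence $K(z_K)=K$.
This proves (iii).

The inequality $U(X)\leqslant W_n$ is Corollary~\ref{cor:upper}.
For $n=2$ the equalities follow from $G(X)\geqslant1=W_2$.
For $n\geqslant3$ we have $W_n\geqslant3$, and we apply (iii) to a largest antichain.
\end{proof}

\begin{rem}
Three agents are needed.
The strict majority relation of one or two agents is a tournament only if they are unanimous, and then there is exactly one u-local optimum.
\end{rem}

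\begin{rem}
Suppose that $n\geqslant3$ and that only objects with at most two features are allowed.
The proof of Proposition~\ref{prop:incomparable} then shows that the graphs $\{I\in K(z)\mid|I|=2\}$ of the u-local optima are pairwise incomparable.
By Sperner's theorem there are at most $\binom B{\lfloor B/2\rfloor}$ such optima, where $B=\binom n2$.
By Proposition~\ref{prop:clock}, global optima attain this number if every feature takes at least that many values.
\end{rem}

\section{Asymptotic results}
\label{sec:asymptotic}

The diagonal clock uses a separate value for each optimum.
Much longer clocks exist, and they give the right exponent for every number of values.

\begin{lem}\label{lem:long}
Suppose that $m_i\geqslant\mu$ for all $i$, and let $1\leqslant k\leqslant n-1$.
If $r$ is an integer with $1\leqslant r\leqslant2^{-7n}\mu^{n-k}$, then $X$ contains a $k$-clock of length $3r$.
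\end{lem}

\begin{proof}
The hypothesis gives $\mu\geqslant2^7$, so $q=\lfloor\mu/3\rfloor$ is at least $\mu/4$.
Fix three disjoint sets $V_0,V_1,V_2$, each consisting of $q$ values common to all the features, and put $N=3r$.
Choose all the values $c^a_i$ independently, with $c^a_i$ uniform in $V_{a\bmod3}$.
Condition (C1) always holds.

Let $b-a\notin\{-1,0,1\}$, so that $a$, $a+1$, $b$ and $b+1$ are distinct.
At most two pairs in $\{a,a+1\}\times\{b,b+1\}$ have entries congruent modulo $3$.
Thus $\{c^a_i,c^{a+1}_i\}$ meets $\{c^b_i,c^{b+1}_i\}$ with probability at most $2/q\leqslant8/\mu$, independently for different $i$.
Condition (C2) fails for $\{a,b\}$ only if this happens for at least $n-k$ features.
The probability of failure is therefore at most
$$
\binom nk\Big(\frac8\mu\Big)^{n-k}\leqslant p,\qquad\text{where } p=16^n\mu^{-(n-k)}.
$$
This event is determined by $c^a$, $c^{a+1}$, $c^b$ and $c^{b+1}$.
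It is mutually independent of the events for the pairs that are disjoint from $\{a-1,a,a+1,b-1,b,b+1\}$.
At most $6N=18r$ pairs meet this set, including $\{a,b\}$ itself.
Since $18r\cdot ep\leqslant18e\cdot8^{-n}<1$, the local lemma applies.
\end{proof}

\begin{cor}\label{cor:lower}
Suppose that $m_i\geqslant\mu$ for all $i$.
Let $2\leqslant k\leqslant n-1$ and $B=\binom nk$.
Then
$$
\log G(X)\geqslant\min\big\{(n-k)\log\mu-7n,\ B-\log(B+1)\big\}.
$$
\end{cor}

\begin{proof}
Put $t=2^{-7n}\mu^{n-k}$.
If $t<1$, the right-hand side is negative.
Otherwise there is a $k$-clock of length $N=3\lfloor t\rfloor\geqslant t$.
Apply Proposition~\ref{prop:clock} to the antichain of~\eqref{eq:middle}, or to $N$ of its members if it has more than $N$.
\end{proof}

\begin{teo}\label{teo:asymptotic}
For $m\geqslant2$, define $\alpha\in[0,\frac12]$ and $\Lambda$ by
$$
H(\alpha)=\min\Big\{1,\frac{\log\log m}n\Big\},\qquad
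\Lambda=\min\Big\{(1-\alpha)\,n\log m,\ \binom n{\lfloor n/2\rfloor}\Big\}.
$$
As $n\to\infty$, uniformly in $m$, we have
$$
\log G_{n,m}=(1+o(1))\Lambda\qquad\text{and}\qquad\log U_{n,m}=(1+o(1))\Lambda.
$$
\end{teo}

\begin{proof}
Put $L=\log m\geqslant1$ and $h=\lfloor n/2\rfloor$.
Since $G_{n,m}\leqslant U_{n,m}$, it is enough to bound $U_{n,m}$ from above and $G_{n,m}$ from below.

We start with the upper bound.
Let $k=\lfloor\alpha n\rfloor$.
By~\eqref{eq:binomial}, the number of subsets of $[n]$ with at most $k$ elements is at most $2^{nH(\alpha)}\leqslant L$.
Distinct u-local optima have distinct stability complexes, so at most $2^L=m$ of them have no simplex with $k+1$ elements.
By Lemma~\ref{lem:packing}, the number of the others is at most
$$
\binom n{k+1}m^{n-k-1}\leqslant n\binom nk m^{(1-\alpha)n}\leqslant nL\,m^{(1-\alpha)n}.
$$
Hence
$$
\log U_{n,m}\leqslant(1-\alpha)nL+\log(2nL)=(1+o(1))(1-\alpha)nL.
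$$
We also have $\log U_{n,m}\leqslant(1+o(1))\binom nh$, by Corollary~\ref{cor:upper} and~\eqref{eq:W}.

For the lower bound, suppose first that $L\geqslant\sqrt n$.
Put $\delta=n^{-1/3}$, and now let $k=\min\{h,\lceil(\alpha+\delta)n\rceil\}$.
We claim that $\binom nk\geqslant\Lambda$ for large $n$.
This is clear if $k=h$.
If $k<h$, then $\alpha+\delta\leqslant k/n<\frac12$ and $L=2^{nH(\alpha)}$.
By concavity,
$$
H(k/n)-H(\alpha)\geqslant H(\alpha+\delta)-H(\alpha)\geqslant H(\tfrac12)-H(\tfrac12-\delta)\geqslant2\delta^2.
$$
So~\eqref{eq:binomial} gives $\binom nk\geqslant L\,2^{2n^{1/3}}/(n+1)\geqslant nL\geqslant\Lambda$ for large $n$, as claimed.
Moreover,
$$
(n-k)L-7n\geqslant\big((1-\alpha)n-n^{2/3}-1-7\sqrt n\big)L\geqslant(1-o(1))\Lambda.
$$
Corollary~\ref{cor:lower} now yields $\log G_{n,m}\geqslant(1-o(1))\Lambda$.

Suppose finally that $L<\sqrt n$.
Put $b=\lceil n^{1/5}\rceil$ and $s=\lfloor n/b\rfloor$, and split the features into $s$ groups of at least $b$ features each.
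Regard each group as a single feature with at least $m^b$ values.
A set of groups has the same slices as the object of $[n]$ that is their union.
Hence the global optima that Proposition~\ref{prop:clock} provides for the $s$ new features are also global optima for the original ones.
Corollary~\ref{cor:lower}, applied to the new features with $k=2$, gives
$$
\log G_{n,m}\geqslant\min\Big\{(s-2)bL-7s,\ (1-o(1))\binom s2\Big\}.
$$
The first term is $(1-o(1))nL$.
The second has order $n^{8/5}$, while $nL<n^{3/2}$.
Thus $\log G_{n,m}\geqslant(1-o(1))nL\geqslant(1-o(1))\Lambda$.
\end{proof}

\begin{rem}
Let $M=m^n$ be the number of social outcomes.
If $\log\log m=o(n)$, and in particular for binary features, three agents can have $M^{1-o(1)}$ global optima.
As $m$ grows further, the maximum is $M^{1-\alpha+o(1)}$, and the exponent falls from $1$ to $\frac12$.
Its logarithm stops growing, to first order, at
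$$
\log m\sim\frac2n\binom n{\lfloor n/2\rfloor}.
$$
In particular, the least $m$ with $U_{n,m}=W_n$ satisfies $\log\log m=n-O(\log n)$.
So the equality in Theorem~\ref{teo:main} does require a doubly exponential number of values.
\end{rem}

\section{Features with few values}
\label{sec:few}

We now compare $U_{n,m}$ with $m^{n-1}$, the largest possible number of local optima.
In this section the social rules are arbitrary tournaments, and we do not claim that the optima are global.

\begin{teo}\label{teo:few}
Let $n,m\geqslant2$.
\begin{enumerate}[(i)]
\item If $n>3m$, then $U_{n,m}=m^{n-1}$.
\item We always have $U_{n,m}\leqslant3n\,m^{n-2}$. In particular, $U_{n,m}<m^{n-1}$ if $m>3n$.
\end{enumerate}
\end{teo}

\begin{proof}
Let us prove (i).
Identify the values with the elements of $\Z_m$, and put
$$
C=\{x\in X\mid x_1+\dots+x_n=0\}.
$$
Since $|C|=m^{n-1}$, it is enough to make every element of $C$ a u-local optimum.

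For $v\in\Z_m$, let $\bar v$ be its representative in $\{1,\dots,m\}$.
Define the features
$$
p(i,v)=
\begin{cases}
i+\bar v&\text{if $i+\bar v\leqslant2m+1$,}\\
i+\bar v-(2m+1)&\text{if $i\leqslant2m+1<i+\bar v$,}\\
m+\bar v&\text{if $i>2m+1$,}
\end{cases}
$$
and $t(v)=2m+1+\bar v$; note that $t(v)\leqslant n$.
Consider the two-element objects
$$
P_{i,v}=\{i,p(i,v)\}\quad(i\in[n]),\qquad Q_{j,v}=\{j,t(v)\}\quad(j\in[m]).
$$
They are all distinct.
For those inside $[2m+1]$, this holds because two numbers in $[m]$ never add up to a multiple of $2m+1$.
Each of the others has exactly one element outside $[2m+1]$.
Its other element lies in $\{m+1,\dots,2m\}$ for $P_{i,v}$ and in $[m]$ for $Q_{j,v}$, and the two elements determine the indices.

Put $\sigma(x)=x_1+\dots+x_m$.
We prescribe the following winners:
\begin{itemize}
\item in each $\{i\}$-slice, its unique element of $C$;
\item in each $P_{i,v}$-slice, its unique element $x\in C$ with $x_i=v$;
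\item in each $Q_{j,v}$-slice, its unique element $x\in C$ with $\sigma(x)=v$.
\end{itemize}
Two prescriptions could conflict only if their winners were distinct and both lay in both slices.
But distinct elements of $C$ differ in at least two features, so they lie together in at most one of these slices.
Hence there is a social rule with all the prescribed winners.

Fix $z\in C$ and put $v=\sigma(z)$.
The complex $K(z)$ contains the singletons, the objects $P_{i,z_i}$ and the objects $Q_{j,v}$.
We show that these objects lead from any status quo to $z$.
After a vote on $\{1\}$, the status quo $x$ lies in $C$, and the later votes keep it there.
Thus the coordinates of $d=x-z$ always add up to zero.
A vote on $P_{i,z_i}$ adds $d_i$ to the coordinate of $d$ with index $p(i,z_i)$, and then sets $d_i$ to zero.
Call this \emph{pushing $i$}.

First push every $i>2m+1$, and then push $1,\dots,m$ in this order.
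Now $d$ vanishes outside $\{m+1,\dots,2m+1\}$.
Next push $m+1,\dots,2m+1$ in this order.
Each of these pushes moves $d_i$ either to a later feature of this list or to some $j\in[m]$.
In the latter case, vote at once on $Q_{j,v}$.
This vote makes $\sigma(d)=0$ by changing only $d_j$ and $d_{t(v)}$.
As $d$ already vanishes on $[m]\setminus\{j\}$, it then vanishes on $[m]$ again.
At the end $d$ vanishes outside the single feature $t(v)$.
Its coordinates add up to zero, so $d=0$.
This proves (i).

\smallskip

Let us prove (ii).
If $m\leqslant3n$, it follows from $U_{n,m}\leqslant m^{n-1}$.
If a social rule has at least two u-local optima, each of their stability complexes contains a two-element set, by Proposition~\ref{prop:incomparable}.
So Lemma~\ref{lem:packing} gives $U_{n,m}\leqslant\binom n2m^{n-2}$, which settles the case $n\leqslant7$.
We may therefore assume that $n\geqslant8$ and $m>3n$.

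Call a simplex \emph{large} if it has at least two elements.
By Lemma~\ref{lem:packing}, the number of pairs $(z,I)$ with $I$ a large simplex of $K(z)$ is at most
$$
\sum_{j\geqslant2}\binom njm^{n-j}\leqslant\frac{n^2m^{n-2}}2\sum_{j\geqslant0}\Big(\frac nm\Big)^j\leqslant\frac34n^2m^{n-2}.
$$
Hence at most $\frac32n\,m^{n-2}$ u-local optima have more than $n/2$ large simplices.

The other u-local optima have distinct complexes, each with at most $n/2$ large simplices.
We count such complexes $K$ by encoding them.
List the non-empty simplices of $K$ by size and then lexicographically.
For each simplex $J$ of the list write $n$ bits, the $i$-th being $1$ if and only if $i>\max J$ and $J\cup\{i\}\in K$.
Pad the resulting word with zeros to length $\lfloor3n^2/2\rfloor$.
The word determines $K$, because the list starts with the singletons and the bits written for the simplices of one size determine those of the next size.
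It contains one $1$ for each large simplex.
By~\eqref{eq:binomial}, the number of such words is at most
$$
(3en)^{n/2}\leqslant(em)^{n/2}\leqslant m^{3n/4}\leqslant m^{n-2}.
$$
Therefore $U_{n,m}\leqslant(\frac32n+1)m^{n-2}\leqslant3n\,m^{n-2}$.
\end{proof}

\begin{problem}
By Theorem~\ref{teo:few}, the least $n\geqslant2$ with $U_{n,m}=m^{n-1}$ lies between $m/3$ and $3m+1$.
Does its ratio to $m$ converge, and if so to what limit?
\end{problem}

\section{An example}

We describe the construction of Section~\ref{sec:clocks} for three features with three values each.
We use the diagonal clock $000$, $111$, $222$, and the complexes $K_0$, $K_1$, $K_2$ whose sets of maximal simplices are
$$
A_0=\{\{1,2\},\{3\}\},\qquad A_1=\{\{2,3\},\{1\}\},\qquad A_2=\{\{1,3\},\{2\}\}.
$$
The untimed outcomes are the six permutations of $012$.
From worst to best, the block $Z$ consists of these six, followed by
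$$
100,\ 010,\ 001,\ 211,\ 121,\ 112,\ 022,\ 202,\ 220,\ 110,\ 122,\ 020.
$$
The other blocks are
$$
Y_0=(000,\,011,\,101),\quad Y_1=(111,\,212,\,221),\quad Y_2=(222,\,002,\,200),
$$
and the three agents rank the blocks as in~\eqref{eq:agents}.

By Proposition~\ref{prop:clock}, the outcome $aaa$ is a global optimum for $A_a$.
For instance, we have the following domination paths:
\begin{align*}
\text{through }A_0:\quad&111\prec221\prec222\prec002\prec000,\\
\text{through }A_1:\quad&222\prec200\prec000\prec011\prec111,\\
\text{through }A_2:\quad&000\prec101\prec111\prec212\prec222.
\end{align*}
Thus the authority can obtain any one of three outcomes, which disagree on every feature, just by choosing which two features are voted on together.
Neither the status quo nor the agenda affects the result.
Since $W_3=3$, no social rule with three features has a fourth u-local optimum, whatever the numbers of values.

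\begin{small}

\end{small}

\end{document}
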